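# How Much Identity Should an Attention Layer Have? Sharp Sample Complexity of Biased Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding the identity to the random query-key matrices of an attention layer is known to improve upper bounds for learning functions of query-key correlations. We ask how large this bias should be. We study the random-feature attention model of Fu, Guo, Bai and Mei with mean $\lambda I$, on one query and $N$ keys drawn uniformly from the sphere in $\mathbb R^d$. Every polynomial target splits into orthogonal components, indexed by a query degree $r$, a key degree $s$, and the number $p$ of paired degrees. For $\lambda=O(\sqrt d)$, we prove that optimally tuned ridge regression learns a key-dependent component at sample size $Nd^{r+s}/(1+\lambda^2d)^p$. The upper and lower bounds match up to one logarithm.

The best scale for the bias is $\sqrt d$. At this scale the paired degrees cost nothing, and beyond it there is a penalty $\exp(\Theta(\lambda^2/d))$. At $\lambda=\mu\sqrt d$ we also determine the learning curve. It is a power law whose exponent is an explicit function of $\mu$ alone.

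## 1 Introduction

The query-key matrices of trained transformers often have a pronounced diagonal [FGBM23, TK23], and imitating this diagonal at initialization improves training on small datasets [TK23]. Fu, Guo, Bai and Mei [FGBM23] proposed a tractable model of the effect. Their random-feature attention layer (RFA) has frozen Gaussian query-key matrices and trainable values. Its biased version (BRFA) adds the identity to each matrix. They proved that BRFA has better excess risk bounds for functions of the query-key correlation multiplied by a polynomial of low degree.

Their theory fixes the mean at exactly $I$, while their experiments use $4I$. Their comparison is also between upper bounds, so it does not determine what the bias gains. This leads to the following question:

<p align="center"><i>How does the sample complexity of an attention layer depend on the <b>strength</b> of its identity bias, and which strength is best?</i></p>

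We answer it for mean $\lambda I$ in the setting of the experiments of [FGBM23]: uniform tokens, noiseless normalized labels, and ridge regression. We allow all polynomial targets of bounded degree and take the number of heads to infinity. Our contributions are as follows.

- We identify a decomposition of the targets adapted to the bias. For $\lambda=O(\sqrt d)$, we determine up to constants the weight norm needed to approximate each component (Section 3.1).
- We show that the same quantity is the sample complexity, even when the ridge is tuned on the test error (Section 3.2). A degree-$p$ function of the correlation needs $Nd^{2p}$ samples at $\lambda=0$, $Nd^p$ at $\lambda=1$, and $N$ at $\lambda=\sqrt d$ (Section 3.3).
- At $\lambda=\mu\sqrt d$, we prove that the risk decays as a power of the sample size and compute the exponent (Section 4.1).
- We show that a larger bias costs a factor $\exp(\Theta(\lambda^2/d))$, so the required norm stops being polynomial once $\lambda\gg\sqrt{d\log d}$ (Section 4.2).

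### 1.1 Related work

**Attention layers.** The closest work is [FGBM23]. We use its model, its Hermite expansion of the kernel, and its idea of approximating a target by its product with a Gaussian-type function close to one. Its bounds hold for all input distributions and finitely many heads. Ours are for one distribution, but they are two-sided, cover all bias strengths, and remove the degree restriction imposed there on BRFA. Infinite-head kernels were derived in [HBSN20], and spectra of random multi-head attention in [HK26]. Harmonic analysis was used to study the rank of heads in [AYB24], and minimax rates for attention interactions were obtained in [ZLS26]. In a feature-learning model, [XSZK26] showed that the positive trace of a tied query-key matrix helps SGD leave an uninformative state. To our knowledge, the dependence of the sample complexity on $\lambda$ has not been determined before.

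**Kernels and spiked random features.** Rotation-invariant kernels learn polynomials degree by degree [GMMM21, MMM22], and their high-degree part acts as a ridge [LR20]. We use the latter idea. Spikes in the data [GMMM20] or in the weights [BES+22, MLHD23, CPD+24] make nonlinear functions of a distinguished linear direction easier to learn. The identity bias is analogous, but its distinguished variable is bilinear in the tokens. It therefore splits each space of harmonics into pieces that are learned at different sample sizes.

## 2 Preliminaries

The query $x_0$ and the keys $x_1,\dots,x_N$ are independent and uniform on $\mathbb S^{d-1}$. We write $(x,y)$ for a generic query-key pair, and $\tilde x=[x;1]$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. For a function $G(x,y)$, let $\mathsf SG=\frac1N\sum_{i=1}^NG(x_0,x_i)$. Then
$$\|\mathsf SG\|^2=\tfrac1N\|G\|^2+\big(1-\tfrac1N\big)\|\mathbb E_yG\|^2. \tag{1}$$

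**Biased random-feature attention.** Let $\sigma$ be the ReLU, and let $W_k\in\mathbb R^{(d+1)\times(d+1)}$ have independent $\mathsf N(0,1/4)$ entries. For $\lambda\ge0$, the $M$-head model is
$$f_M(x_{0:N};V)=\sum_{k=1}^M\frac1N\sum_{i=1}^N\sigma\big(\lambda\, x_0^\top x_i+\tilde x_0^\top W_k\tilde x_i\big)\,v_k^\top\tilde x_i .$$
RFA is the case $\lambda=0$ and BRFA is the case $\lambda=1$. We put $\mu=\lambda/\sqrt d$ throughout.

The infinite-head model consists of the functions $u=\mathsf SG$ with
$$G(x,y)=\mathbb E_W\big[\sigma(\lambda\, x^\top y+\tilde x^\top W\tilde y)\,v(W)^\top\tilde y\big].$$
Its RKHS norm is $\|u\|_\lambda^2=\|G\|_\lambda^2=\min\mathbb E_W\|v(W)\|_2^2$, where the minimum is over all such representations. Given independent sequences $X_1,\dots,X_n$ and a ridge $\zeta>0$, the estimator is
$$\hat f_\zeta=\arg\min_u\ \sum_{j=1}^n\big(f_\star(X_j)-u(X_j)\big)^2+\zeta\|u\|_\lambda^2 .$$

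**Target functions.** We consider $f_\star=\mathsf SF$, where $F$ is any polynomial of degree at most $D$. Let $\mathcal H_{r,s}$ be the space of polynomials that are harmonic and homogeneous of degree $r$ in $x$, and of degree $s$ in $y$. Let $\Delta_{xy}=\sum_k\partial_{x_k}\partial_{y_k}$. Inside $\mathcal H_{r,s}$, define
$$\mathcal H_{r,s,p}=\ker\Delta_{xy}^{p+1}\cap(\ker\Delta_{xy}^{p})^\perp,\qquad 0\le p\le\min\{r,s\}.$$
Informally, these functions contain exactly $p$ factors of $x^\top y$ (Lemma A.2). We call $m=r+s-2p$ the *unpaired degree*.

By (1), the spaces $\mathcal E_{r,s,p}=\mathsf S\mathcal H_{r,s,p}$ are mutually orthogonal. Every target has a unique decomposition $f_\star=\sum_{r+s\le D}\sum_p f_{r,s,p}$ along them.

**Additional notation.** The degree $D$ is fixed and $d$ is sufficiently large. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $D$ and on parameters declared fixed. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $Z\sim\mathsf N(0,1)$.

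## 3 Learning with a bias of arbitrary strength

### 3.1 Expressivity

Let $N_s=N$ for $s\ge1$, and $N_0=1$. Our complexity measure is
$$B_{r,s,p}=\frac{N_s\,d^{\,r+s}}{(1+\lambda^2d)^{p}}. \tag{2}$$

**Theorem 1 (Expressivity).** *Let $\lambda\ge0$, $N\ge1$, and let $f\in\mathcal E_{r,s,p}$ have $\|f\|=1$.*

*(a) For every $\varepsilon>0$ there is $u$ with $\|f-u\|^2\le\varepsilon$ and $\|u\|_\lambda^2\le e^{C_\varepsilon(1+\mu^2)}B_{r,s,p}$.*

*(b) Every $u$ satisfies $\langle f,u\rangle^2\lesssim(1+\mu^2)\,\|u\|_\lambda^2/B_{r,s,p}$.*

The proof is in Appendix B.1. For $\lambda=O(\sqrt d)$ the two bounds match up to constants, for every individual $f$. Each unpaired degree costs a factor $d$, whatever the bias. Each pair costs $d^2$ when $\lambda\lesssim d^{-1/2}$, and $d/\lambda^2$ afterwards.

### 3.2 Generalization and sample complexity

**Assumption A.** For fixed $\bar\mu$ and $C_0$, we have $\mu\le\bar\mu$, $N>1+\bar\mu^2$, and $n,N\le d^{C_0}$.

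When $\lambda=o(\sqrt d)$, this allows every $N\ge2$ of polynomial size.

**Theorem 2 (Sample complexity).** *Let $d\to\infty$ under Assumption A, with $\|f_\star\|=1$. Suppose that each component of $f_\star$ is either easy, meaning $B_{r,s,p}\log d=o(n)$, or hard, meaning $n=o(B_{r,s,p})$. Then*
$$\inf_{\zeta>0}\|\hat f_\zeta-f_\star\|^2=\sum_{\rm hard}\|f_{r,s,p}\|^2+o_{\mathbb P}(1).$$
*The same risk is attained by a deterministic choice of $\zeta$.*

The proof is in Appendix B.2. Components are therefore learned in the order of $B_{r,s,p}$, which can differ greatly from the order of their degrees.

### 3.3 Examples and comparison

All targets below are normalized to unit norm. The calculations are in Appendix B.3.

**Example 1 (Functions of correlations).** Let $F$ be the degree-$p$ Gegenbauer polynomial of $x^\top y$, with $p\ge1$. It spans $\mathcal H_{p,p,p}$.

**Example 2 (Correlation-weighted functions).** Let $F=(x^\top y)^p\,\beta^\top y$ and $N\le d$. This is Example 5 of [FGBM23]. Its most expensive component is $(p,p+1,p)$, which carries a constant fraction of the norm.

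**Example 3 (Functions with no pairs).** A degree-$s$ harmonic of $y$ lies in $\mathcal H_{0,s,0}$. If $\operatorname{tr}S=0$, then $x^\top Sy$ lies in $\mathcal H_{1,1,0}$.

By Theorem 2, the following sample sizes are necessary and sufficient for vanishing risk, up to a factor $\log d$.

| Target | RFA, $\lambda=0$ | BRFA, $\lambda=1$ | $\lambda\asymp\sqrt d$ |
|---|---|---|---|
| Example 1 | $Nd^{2p}$ | $Nd^{p}$ | $N$ |
| Example 2 | $Nd^{2p+1}$ | $Nd^{p+1}$ | $Nd$ |
| Harmonic of the key, $s\ge1$ | $Nd^s$ | $Nd^s$ | $Nd^s$ |
| $x^\top Sy$, $\operatorname{tr}S=0$ | $Nd^2$ | $Nd^2$ | $Nd^2$ |

The first two columns prove a separation between RFA and BRFA. The third shows that a unit bias obtains only half of the available gain in the exponent of $d$.

For Example 2, [FGBM23] gives a BRFA bound with no polynomial dependence on $d$ or $N$. That bound measures absolute error. It is consistent with the table because, on uniform tokens, the unnormalized target has squared norm of order $1/(Nd^{p+1})$.

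## 4 The critical scale and beyond

### 4.1 The learning curve at the critical scale

When $\mu>0$ is fixed, a key-dependent component is learned at $n\approx Nd^m$, regardless of $\mu$ and $p$. The value of $\mu$ determines how fast the risk falls afterwards. Define
$$\alpha(\mu)=\frac{2\operatorname{arcoth}\sqrt{(1+8\mu^2/3)(1+8\mu^2/5)}}{\operatorname{arcosh}\big(4+15/(8\mu^2)\big)}\in(0,1). \tag{3}$$

**Theorem 3 (Learning curve).** *Fix $\mu>0$ and $c_0>0$, and let $d\to\infty$ under Assumption A. Let $f_\star\in\mathcal E_{r,s,p}$ with $s\ge1$ and $\|f_\star\|=1$. If $n\ge Nd^{m+c_0}$, then*
$$\inf_{\zeta>0}\|\hat f_\zeta-f_\star\|^2=\Big(\frac{n}{Nd^m}\Big)^{-\alpha(\mu)+o_{\mathbb P}(1)} .$$

The proof is in Appendix C.1. The exponent does not depend on the target. It tends to $1$ as $\mu\to0$, and behaves like $0.47/\mu^2$ for large $\mu$.

### 4.2 The cost of too much bias

**Theorem 4 (Large bias).** *Let $\mu\ge1$, $N\ge1$, and let $f_\star\in\mathcal E_{r,s,p}$ with $s\ge1$ and $\|f_\star\|=1$.*

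*(a) If $\|u\|_\lambda^2\le cNd^me^{\mu^2/2}$, then $\|f_\star-u\|^2\ge c$. If $n\le cNd^me^{\mu^2/2}$, then $\mathbb E\inf_{\zeta\ge1}\|\hat f_\zeta-f_\star\|^2\ge c$.*

*(b) If $n\ge e^{C_\varepsilon\mu^2}Nd^m\log(dN)$, then $\mathbb E\|\hat f_\zeta-f_\star\|^2\le\varepsilon$ for some $\zeta\ge1$.*

*(c) For the $M$-head model, $\mathbb E_W\inf_V\|f_\star-f_M(\cdot\,;V)\|^2\ge c\,(1-Me^{-\mu^2/2})$.*

The proof is in Appendix C.2. By Theorems 1 and 4, when $p\ge1$, the squared norm needed for small constant error has its least order, $Nd^m$, exactly when $\lambda\asymp\sqrt d$. At this scale the bias and the random part of the query-key matrix have comparable Frobenius norms. The sample bound in (a) is restricted to $\zeta\ge1$, whereas (c) holds however the values are trained.

### 4.3 Examples and comparison

**Example 4 (Scales chosen empirically).** The experiments of [FGBM23] use $\lambda=4$ at $d=16$. This is $\mu=1$, with $\alpha(1)\approx0.27$. Mimetic initialization [TK23] gives equal weights to the identity and to a matrix with $\mathsf N(0,1/d)$ entries. After rescaling, this is $\mu=1/2$, where (3) gives exactly $\alpha=1/2$. Both choices lie at the critical scale. The networks of [TK23] use softmax and train all weights, so our theorems do not apply to them directly.

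**Example 5 (The price of the bias).** For a degree-$s$ harmonic of the key, put $\nu=n/(Nd^s)$. The risk is $O_{\mathbb P}(\nu^{-1}\log d)$ at $\lambda=0$, but $\nu^{-\alpha(\mu)+o_{\mathbb P}(1)}$ at $\lambda=\mu\sqrt d$. The bias leaves the threshold unchanged and strictly slows the decay after it. This agrees with the observation in [FGBM23] that RFA outperforms the biased layer on functions of the keys alone.

### 4.4 Overview of techniques

The lower bounds reduce the problem to one dimension. We multiply a function in the RKHS by a polynomial with a fully traceless coefficient tensor, and condition on $x^\top y$. This extracts a factor $d^{-m/2}$ and leaves a smooth function of $t=\lambda x^\top y$. The variable $t$ has standard deviation $\mu$.

For small $\mu$, reaching degree $p$ in $t$ costs $\mu^{-2p}$, which gives (2). For large $\mu$, nearly all heads are inactive on negatively correlated pairs. For fixed $\mu$, one must approximate a polynomial in $L^2(\mathsf N(0,\mu^2))$ by functions with Gaussian decay. The kernel eigenvalues and the coefficients of the polynomial then both decay geometrically, and $\alpha(\mu)$ is the ratio of the two rates.

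## 5 Conclusion

We determined how the identity bias affects a random-feature attention layer on uniform tokens. It has no effect on the sample complexity below $d^{-1/2}$, it progressively removes the cost of paired degrees up to $\sqrt d$, and it becomes exponentially costly beyond that. Open questions include softmax attention, correlated tokens, the exact number of heads needed, and vanishing ridge when $\mu\to\infty$.

## A Technical tools

Throughout the appendices,
$$h=x^\top y,\qquad g=\sqrt d\,h,\qquad t=\lambda h=\mu g .$$
The variable $g$ is independent of $x$ and has density proportional to $(1-g^2/d)_+^{(d-3)/2}$. This density converges to $\phi$. It is $\lesssim\phi$ everywhere and $\gtrsim\phi$ on $|g|\le d^{1/4}$.

### A.1 Basics on harmonic polynomials

All polynomials here have bounded degree. Let $|Q|_{\rm c}^2=\sum_\iota\iota!\,Q_\iota^2$ be the Fischer norm, where $Q_\iota$ are the monomial coefficients. It is equivalent to the Frobenius norm of the symmetric coefficient tensors.

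For this norm, multiplication by $|x|^2$, $|y|^2$ and $h$ is adjoint to $\Delta_x$, $\Delta_y$ and $\Delta_{xy}$ respectively. Each of these multiplications scales $|\cdot|_{\rm c}$ by a factor $\asymp\sqrt d$. The upper bound holds because $\|I\|_{\rm Fr}=\sqrt d$. The lower bound follows from the commutators $[\Delta_x,|x|^2]=2d+4\deg_x$ and $[\Delta_{xy},h]=d+\deg$.

We use three standard facts [ABR01, Chapter 5].

- On $\mathcal H_{r,s}$, the $L^2$ and Fischer inner products are proportional, with $\|F\|\asymp d^{-(r+s)/2}|F|_{\rm c}$.
- On polynomials homogeneous in $x$, the Fischer projection onto $\ker\Delta_x$ is $\Pi_x=\sum_kc_k|x|^{2k}\Delta_x^k$, with $c_0=1$ and $c_k=O(d^{-k})$. We put $\Pi=\Pi_x\Pi_y$.
- Every $Q$ is a Fischer-orthogonal sum $\sum_{a,b}|x|^{2a}|y|^{2b}Q_{ab}$, with $Q_{ab}$ harmonic in both variables. For bihomogeneous $Q$, the term $Q_{ab}$ is a multiple of $\Pi\Delta_x^a\Delta_y^bQ$.

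The first and third facts give
$$|\langle F,Q\rangle|\lesssim d^{-(r+s)/2}\,\|F\|\,|Q|_{\rm c}\qquad(F\in\mathcal H_{r,s}). \tag{4}$$

Let $\mathcal V_m$ consist of the homogeneous polynomials of total degree $m$ killed by $\Delta_x$, $\Delta_y$ and $\Delta_{xy}$. These are the pluriharmonic polynomials of [KV78]. All contractions of their coefficient tensors vanish, and $|Y|_{\rm c}\asymp d^{m/2}\|Y\|$ on $\mathcal V_m$.

**Lemma A.1 (Conditional moments).** *Fix $L$. Let $Y,Y'\in\mathcal V_m$ have norm $O(1)$, and put $\Xi_{ij}(h)=\mathbb E[Y\,x^{\otimes i}\otimes y^{\otimes j}\mid h]$.*

*(a) If $i+j\le L$, then $\Xi_{ij}$ is a polynomial in $h$ of bounded degree, whose coefficients have Frobenius norm $\lesssim d^{-m/2}$.*

*(b) $\mathbb E[YY'\mid h]$ is a polynomial in $h$ with bounded degree and bounded coefficients.*

*(c) Uniformly over $i+j>L$ and $|h|\le1$, we have $\|\Xi_{ij}(h)\|_{\rm Fr}\lesssim d^{-L/4}$.*

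*Proof.* We use the pairing expansion, as in [CS06]. Let $T$ be a tensor product of $k$ factors, each equal to $x$ or $y$. The tensor $\mathbb E[T\mid h]$ is $O(d)$-invariant. By the first fundamental theorem [Wey39], it equals $\sum_\pi c_\pi(h)\delta_\pi$, where $\pi$ runs over the pairings of the $k$ indices and $\delta_\pi$ is the corresponding product of identity matrices. The Gram matrix of the $\delta_\pi$ is $d^{k/2}(I+O(1/d))$, and each $\langle T,\delta_\pi\rangle$ is a power of $h$. Hence $c_\pi$ is a polynomial with coefficients $O(d^{-k/2})$.

We may assume that $Y$ is bihomogeneous, with coefficient tensor $A$ of norm $\lesssim d^{m/2}$. Take $k=m+i+j$. The contraction of $\delta_\pi$ with $A$ vanishes if $\pi$ pairs two indices of $A$. Otherwise $i+j\ge m$, and the contraction has norm $\|A\|_{\rm Fr}\,d^{(i+j-m)/4}$. The coefficients of $\Xi_{ij}$ are therefore $\lesssim d^{-(m+i+j)/4}\le d^{-m/2}$. This proves (a). Contracting with the tensors of $Y'$ gives (b).

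For (c), let $(x',y')$ be an independent copy of $(x,y)$ given $h$. By Cauchy–Schwarz,
$$\|\Xi_{ij}\|_{\rm Fr}^2=\mathbb E\big[Y(x,y)Y(x',y')(x^\top x')^i(y^\top y')^j\mid h\big]\le\mathbb E[Y^2\mid h]\,\big(2\,\mathbb E(x^\top x')^{2L}\big)^{1/2}\lesssim d^{-L/2}.\qquad\square$$

**Lemma A.2 (Structure of the components).** *Let $F\in\mathcal H_{r,s,p}$ have $\|F\|=1$. On the product of spheres,*
$$F=\sum_{k=0}^pg^kY_k,\qquad Y_k\in\mathcal V_m,\qquad\|Y_k\|\lesssim1,\qquad\|Y_p\|\asymp1. \tag{5}$$
*Moreover, $\mathbb E[FY_p\mid h]$ is a polynomial in $g$ with bounded degree and bounded coefficients, and its coefficient of $g^p$ is $\asymp1$.*

*Proof.* Call $|x|^{2a}|y|^{2b}g^kY$ with $Y\in\mathcal V_m$ an $m$-term. The operators $y\cdot\nabla_x$ and $x\cdot\nabla_y$ preserve $\mathcal V_m$ and are bounded for $|\cdot|_{\rm c}$. By the product rule, $\Delta_x$, $\Delta_y$ and $\Delta_{xy}$ therefore preserve the span of the $m$-terms.

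**Step 1. $\mathcal H_{r,s,p}$ consists of the $\Pi(g^pY)$ with $Y\in\mathcal V_m$ of bidegree $(r-p,s-p)$.** The pluriharmonic polynomials form the Fischer complement of the ideal generated by $|x|^2,|y|^2,h$. By induction on the degree, every polynomial is a sum of terms as above, for various $m$. Since $\Pi$ kills multiples of $|x|^2$ and $|y|^2$, the $\Pi(g^pY)$ span $\mathcal H_{r,s}$ as $p$ varies.

By adjointness, $\Pi(g^pY)$ is orthogonal to $\ker\Delta_{xy}^p\cap\mathcal H_{r,s}$. Also, $\Delta_{xy}^{p+1}\Pi(g^pY)$ has degree $m-2$ and is a combination of $m$-terms, so it vanishes. Thus $\Pi(g^pY)\in\mathcal H_{r,s,p}$, and the spanning property gives the claim.

**Step 2. The expansion.** Write $F=\Pi(g^pY)$. We have
$$d^{-1}\Delta_x(g^kY)=k(k-1)|y|^2g^{k-2}Y+2kd^{-1/2}g^{k-1}(y\cdot\nabla_x)Y, \tag{6}$$
and $\Delta_x(|x|^{2a}Q)=|x|^{2a}\Delta_xQ+2a(d+2a-2+2\deg_xQ)|x|^{2a-2}Q$. So $d^{-1}\Delta_x$ and $d^{-1}\Delta_y$ map an $m$-term to a bounded combination of $m$-terms, and never raise the power of $g$. Their first application to $g^pY$ strictly lowers it. The formula for $\Pi$ now gives the expansion in (5), with $Y_p=Y$ and $\|Y_k\|\lesssim\|Y\|$.

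**Step 3. The norm.** For $Q=g^pY$ we have $|Q|_{\rm c}\asymp d^p|Y|_{\rm c}$. By (6), $|\Delta_xQ|_{\rm c}\lesssim d^{p-1/2}|Y|_{\rm c}$. Write $(1-\Pi_x)Q=|x|^2R$. Its squared Fischer norm equals $\langle\Delta_xQ,R\rangle_{\rm c}$, so
$$|(1-\Pi_x)Q|_{\rm c}\lesssim d^{-1/2}|\Delta_xQ|_{\rm c}\lesssim d^{p-1}|Y|_{\rm c}.$$
The same holds in $y$. Hence $|F|_{\rm c}\asymp d^p|Y|_{\rm c}$, which means $\|Y\|\asymp\|F\|=1$.

Finally, substitute $h=g/\sqrt d$ in Lemma A.1(b). Each $\mathbb E[Y_kY_p\mid h]$ is $\langle Y_k,Y_p\rangle$ plus a polynomial in $g$ with coefficients $O(d^{-1/2})$. This gives the last assertion. $\square$

### A.2 Basics on the kernel

Let $a_\ell(t)=\mathbb E[\sigma(t+Z)\mathrm{He}_\ell(Z)]$. Then $a_0=t\Phi+\phi$, $a_1=\Phi$ and $a_{\ell+2}=\phi^{(\ell)}$. Fourier inversion gives $|\phi^{(\ell)}|\le\sqrt{\ell!}$. The Hermite expansion of [FGBM23, Appendix C] shows that the kernel on pairs is
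$$K_1=2\sum_{\ell\ge0}\frac{a_\ell(t)a_\ell(t')}{\ell!}\Big(\frac{1+x^\top x'}2\Big)^{\ell}\Big(\frac{1+y^\top y'}2\Big)^{\ell+1}. \tag{7}$$
The kernel on sequences is the average of $K_1$ over the keys of both sequences. The diagonal of $K_1$ is $\kappa(t)=2\,\mathbb E\sigma(t+Z)^2$. It satisfies $\kappa(t)\le2(1+t^2)$, and $\kappa(t)\le e^{-t^2/2}$ for $t\le0$.

Put $w_{\ell ij}=\binom\ell i\binom{\ell+1}j/(4^\ell\ell!)$, so that $\sum_{\ell,i,j}w_{\ell ij}a_\ell(t)^2=\kappa(t)$. Expanding (7), the RKHS consists of the functions
$$G=\sum_{\ell,i,j}a_\ell(t)\langle A_{\ell ij},x^{\otimes i}\otimes y^{\otimes j}\rangle,\qquad\|G\|_\lambda^2=\min\sum_{\ell,i,j}\frac{\|A_{\ell ij}\|_{\rm Fr}^2}{w_{\ell ij}}, \tag{8}$$
where the sums run over $w_{\ell ij}>0$. We always use the minimizing representation, and write $G_{>L}$ for its part with $i+j>L$.

Let $Y\in\mathcal V_m$ have norm $O(1)$. Cauchy–Schwarz and Lemma A.1 give
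$$\big|\mathbb E[YG_{>L}\mid h]\big|\lesssim d^{-L/4}\sqrt{\kappa(t)}\,\|G\|_\lambda,\qquad\big|\mathbb E[YG\mid h]\big|\lesssim d^{-m/2}\sqrt{\kappa(t)}\,\|G\|_\lambda, \tag{9}$$
where the second bound uses $L=2m$.

For $\varphi=\sum_\ell c_\ell\phi^{(\ell)}$ and $0<\rho<1$, define $[\varphi]_\rho^2=\sum_\ell\rho^{-\ell}\ell!\,c_\ell^2$. We say that $\varphi$ has *order at least $k$* if $c_\ell=0$ for all $\ell<k$. Since $t\phi^{(\ell)}=-\phi^{(\ell+1)}-\ell\phi^{(\ell-1)}$, multiplication by $t$ lowers the order by at most one. It is also bounded from $[\cdot]_\rho$ to $[\cdot]_{\rho'}$ whenever $\rho'>\rho$.

If $\rho<1/4$ is fixed and $\varphi$ has order at least $\deg Q$, then (8) gives
$$\|\varphi(t)\,Q\|_\lambda\lesssim[\varphi]_\rho\,|Q|_{\rm c}. \tag{10}$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We first state two auxiliary lemmas.

**Lemma B.1 (Cutoff).** *For every $T\ge1$ there is $\chi_T$ with $|\chi_T(t)-1|\lesssim(1+|t|)/T$. For each $k\le D$, the function $t^k\chi_T$ has order at least $D$ and $[t^k\chi_T]_{1/5}\le e^{CT^2}$.*

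**Lemma B.2 (Centering).** *Let $\mathbb E_yF=0$. Let $G=\sum_k\varphi_k(t)Q_k$ be a finite sum in the RKHS, with $\deg Q_k\le m'\le D$. There is $G'$ with $\mathbb E_yG'=0$ and*
$$\|F-G'\|\lesssim\|F-G\|,\qquad\|G'\|_\lambda\le\|G\|_\lambda+e^{C(1+\mu^2)}d^{m'/2}\|F-G\|.$$

*Proof of Theorem 1.* Write $f=\sqrt{N_s}\,\mathsf SF$ with $F\in\mathcal H_{r,s,p}$. By (1), $\|F\|=1$.

**Step 1. Part (a).** Let $G=\chi_T(t)F$. By (5) and Lemma A.1(b), $\mathbb E[F^2\mid h]\lesssim(1+g^2)^p$. Hence $\|F-G\|^2\lesssim(1+\mu^2)/T^2$. Take $T^2=C_\varepsilon(1+\mu^2)$.

If $\lambda^2d\le1$, apply (10) with $Q=F$. This gives $\|G\|_\lambda^2\le e^{CT^2}d^{r+s}$, and here $B_{r,s,p}/N_s\asymp d^{r+s}$.

If $\lambda^2d>1$, apply (10) to $G=\sum_k\mu^{-k}t^k\chi_T(t)Y_k$. This gives
$$\|G\|_\lambda^2\le e^{CT^2}d^m\max\{1,\mu^{-2p}\}\le e^{CT^2}(1+\mu^2)^p\,d^m\mu^{-2p},$$
and here $B_{r,s,p}/N_s\asymp d^m\mu^{-2p}$.

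If $s=0$, take $u=\mathsf SG$, so that $\|f-u\|\le\|F-G\|$. If $s\ge1$, apply Lemma B.2, with $m'=r+s$ in the first case and $m'=m$ in the second. Then $G'$ obeys the same bounds as $G$, with larger constants. The function $u=\sqrt N\,\mathsf SG'$ has $\|f-u\|=\|F-G'\|$ by (1).

**Step 2. Part (b).** For $u=\mathsf SG$, we have $\langle f,u\rangle=N_s^{-1/2}\langle F,G\rangle$. It suffices to show, for $\|G\|_\lambda=1$, that
$$|\langle F,G\rangle|\lesssim(1+\mu)\,d^{-(r+s)/2}(1+\lambda\sqrt d)^p. \tag{11}$$
Take $L=2D$. By (5) and (9), $G_{>L}$ contributes $\lesssim(1+\mu)d^{-D/2}$.

The rest of $G$ is a bounded number of terms $\langle\varphi_{ij}(t),x^{\otimes i}\otimes y^{\otimes j}\rangle$, where $\varphi_{ij}=\sum_\ell a_\ell A_{\ell ij}$. Cauchy–Schwarz gives $\|\varphi_{ij}(t)\|_{\rm Fr}\lesssim1+|t|$. For $1\le k\le D$, it also gives
$$\|\varphi_{ij}^{(k)}(t)\|_{\rm Fr}^2\le\sum_\ell w_{\ell ij}\,(\ell+k)!\lesssim1 .$$
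If $p=0$, then (11) follows directly from Lemma A.1(a).

If $p\ge1$, expand $\varphi_{ij}$ at $0$ to order $p-1$. The $k$-th Taylor term is a polynomial in $(x,y)$ of Fischer norm $\lesssim(\lambda\sqrt d)^k$, and (4) bounds its contribution as required. The remainder has Frobenius norm $\lesssim|t|^p$. By (5) and Lemma A.1(a), it contributes
$$\lesssim\mu^pd^{-m/2}=(\lambda\sqrt d)^p\,d^{-(r+s)/2}.\qquad\square$$

#### B.1.1 Proof of auxiliary lemmas

*Proof of Lemma B.1.* Choose a Lipschitz function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$ and $\int v^\ell\chi(v)\,dv=0$ for $\ell<2D$. This is possible because the conditions are linearly independent. Set
$$\chi_T(t)=\mathbb E\,\chi\big((t+Z)/T\big)=\int\chi(v/T)\,\phi(t-v)\,dv .$$
The pointwise bound follows from the Lipschitz property. Taylor expansion of $\phi(t-v)$ gives $\chi_T=\sum_{\ell\ge2D}c_\ell\phi^{(\ell)}$ with $|c_\ell|\lesssim T^{\ell+1}/\ell!$. Hence $[\chi_T]_{1/6}^2\lesssim T^2e^{6T^2}$. The claims about $t^k\chi_T$ follow from the properties of multiplication by $t$ in Appendix A.2. $\square$

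*Proof of Lemma B.2.* Let $R=\mathbb E_yG$, so that $\|R\|\le\|F-G\|$. By the Funk–Hecke formula, $R$ is a polynomial of degree at most $m'$ on the sphere. Written as a sum of harmonics, it has $|R|_{\rm c}\lesssim d^{m'/2}\|R\|$. Choose $T=C\sqrt{1+\mu^2}$ so that $\|\chi_T(t)-1\|\le1/2$, and put
$$G'=G-\chi_T(t)R(x)/\mathbb E\chi_T(t).$$
Since $t$ is independent of $x$, the claims follow from (10). $\square$

### B.2 Proof of Theorem 2

In the next two lemmas, $f_\star$ is a target of degree at most $D$ with $\|f_\star\|=1$, and $u$ is any deterministic element of the RKHS.

**Lemma B.3 (Risk of the estimator).** *Let $\Lambda=C(1+\mu^2)\log(ndN)$ with $C$ large. For $\zeta\ge\Lambda$,*
$$\mathbb E\|\hat f_\zeta-f_\star\|^2\le(1+\Lambda/\zeta)^2\Big(\|f_\star-u\|^2+\frac\zeta n\|u\|_\lambda^2\Big)+\frac1{nd}.$$

**Lemma B.4 (Norm of the estimator).** *Under Assumption A, there is an event $\Omega$ of probability $1-o(1)$ such that*
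$$\mathbb E\Big[1_\Omega\sup_{\zeta>0}\|\hat f_\zeta\|_\lambda^2\Big]\lesssim\|u\|_\lambda^2+n\|f_\star-u\|^2 .$$

*Proof of Theorem 2.* Let $H=\sum_{\rm hard}\|f_{r,s,p}\|^2$. Lemma B.4 with $u=0$ gives $\sup_\zeta\|\hat f_\zeta\|_\lambda^2=O_{\mathbb P}(n)$. By Theorem 1(b), the projections of $\hat f_\zeta$ onto the hard spaces are $o_{\mathbb P}(1)$, uniformly in $\zeta$. Thus the infimum of the risk is at least $H-o_{\mathbb P}(1)$.

Now choose $\zeta$ with $\log d=o(\zeta)$ and with $\zeta B_{r,s,p}=o(n)$ for all easy components. Let $u$ be the sum of the approximations to the easy components given by Theorem 1(a). Lemma B.3 bounds the expected risk by $H+O(\sqrt\varepsilon)+o(1)$ for every $\varepsilon$, hence by $H+o(1)$. A nonnegative random variable with this bound on its mean, and which is at least $H-o_{\mathbb P}(1)$, equals $H+o_{\mathbb P}(1)$. $\square$

#### B.2.1 Proof of auxiliary lemmas

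*Proof of Lemma B.3.* We follow the leave-one-out argument of [Zha03]. Fit the estimator on $n+1$ samples, with kernel matrix $\mathbf K$ and residuals $e_j$. The $j$-th leave-one-out residual is $e_j/(\zeta[(\mathbf K+\zeta)^{-1}]_{jj})$. Its absolute value is at most $(1+\mathbf K_{jj}/\zeta)|e_j|$. By exchangeability,
$$\mathbb E\|\hat f_\zeta-f_\star\|^2\le\frac1{n+1}\,\mathbb E\Big[\big(1+\max_j\mathbf K_{jj}/\zeta\big)^2\sum_je_j^2\Big].$$
Comparing the objective at the minimizer and at $u$ gives $\sum_je_j^2\le\sum_j(f_\star-u)(X_j)^2+\zeta\|u\|_\lambda^2$. On the event $\max_j\mathbf K_{jj}\le\Lambda$, this yields the main term.

By the Gaussian tail of $g$, the complementary event has probability at most $(ndN)^{-C'}$, where $C'$ is as large as we wish. On it, $\mathbf K_{jj}/\zeta\le2d$. Comparison with the zero function gives $\sum_je_j^2\le(n+1)\|f_\star\|_\infty^2\lesssim nNd^D$. So this event contributes at most $1/(nd)$. $\square$

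*Proof of Lemma B.4.*

**Step 1. A diagonal lower bound on the kernel matrix.** Fix an even $L>4C_0$. Consider the two matrices $[(z^\top z')^L]$, where $z,z'$ run over the $n$ queries or over the $nN$ keys. Their off-diagonal parts have expected squared Frobenius norm $\lesssim(nN)^2d^{-L}=o(1)$. Let $\Omega$ be the event that both matrices are $\succeq I/2$.

For a sequence $X$, put $t_i=\lambda x_0^\top x_i$ and
$$\bar a=\frac1N\sum_ia_L(t_i),\qquad\omega(t)=\sum_{\ell\ge L}\frac{a_\ell(t)^2}{\ell!},\qquad\Gamma(X)=\bar a^2+\frac1{N^2}\sum_i\omega(t_i).$$
Work on $\Omega$. Keeping only the term $(\ell,i,j)=(L,L,0)$ in the expansion of (7) gives $\mathbf K\succeq c\operatorname{diag}(\bar a(X_j)^2)$.

Next evaluate (7) on all $nN$ pairs. Each term with $\ell\ge L$ is the Schur product of $[((1+y^\top y')/2)^L]\succeq2^{-L-1}I$ with a positive semidefinite matrix whose diagonal is $2a_\ell(t)^2/\ell!$. The matrix on pairs is therefore $\succeq2^{-L}\operatorname{diag}(\omega(t))$. Averaging over keys and combining the two bounds,
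$$\mathbf K\succeq c\operatorname{diag}(\Gamma(X_j)).$$

**Step 2. Reduction to one sequence.** Let $e=f_\star-u$ and $\mathbf e=(e(X_j))_j$. The estimator is linear in the labels. Applied to the labels $u(X_j)$, it has norm at most $\|u\|_\lambda$. Applied to $\mathbf e$, it has squared norm at most $\mathbf e^\top\mathbf K^{-1}\mathbf e$. So it remains to prove that $\mathbb E[e^2/\Gamma]\lesssim\|e\|^2$.

**Step 3. Small values of $\Gamma$.** The quantity $\omega(t)$ is the squared $L^2(\phi)$ distance from $\sigma(t+\cdot)$ to the polynomials of degree less than $L$. Hence
$$\omega(t)\ge\min_{\deg P<L}\int_{-1}^1(\sigma(v)-P(v))^2\,\phi(v-t)\,dv\gtrsim e^{-t^2/2-|t|}.$$
Let $N'=\lfloor\bar\mu^2\rfloor+1\le N-1$. Since $N'>\bar\mu^2$, we have $\mathbb E\,\omega(t)^{-1/N'}\lesssim1$.

Uniformly in $\mu\le\bar\mu$,
$$\mathbb E\,a_L(t)=(1+\mu^2)^{-(L-1)/2}\phi^{(L-2)}(0)+o(1).$$
As $L$ is even, this has absolute value at least some $2c_1>0$. Let $\mathcal B=\{|\bar a|<c_1\}$. Outside $\mathcal B$, we have $\Gamma\ge c_1^2$.

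The variables $t_2,\dots,t_N$ are i.i.d. and independent of $(x_0,x_1)$. By Hoeffding's inequality, $\mathcal B$ has probability at most $Ce^{-cN}$ conditionally on $x_0,x_1,t_2,\dots,t_{N'+1}$. Write $e=\mathsf SU$. We use $e^2\le\frac1N\sum_iU(x_0,x_i)^2$, symmetry in the keys, and $\Gamma\ge N^{-2}\prod_{i=2}^{N'+1}\omega(t_i)^{1/N'}$. Together with (1), these give
$$\mathbb E[1_{\mathcal B}\,e^2/\Gamma]\lesssim N^2e^{-cN}\|U\|^2\le N^3e^{-cN}\|e\|^2\lesssim\|e\|^2.\qquad\square$$

### B.3 Proof of the examples

In Example 1, $\mathcal V_0$ consists of the constants. By Step 1 of Lemma A.2, $\mathcal H_{p,p,p}$ is spanned by $\Pi(g^p)$. This is a rotation-invariant element of $\mathcal H_{p,p}$, hence a multiple of the Gegenbauer polynomial. Example 3 follows from the definitions and from $\Delta_{xy}(x^\top Sy)=\operatorname{tr}S$.

In Example 2, rescale $F$ to $g^pY$, where $Y=\sqrt d\,\beta^\top y$ and $\|\beta\|_2=1$. The harmonic components of $F$ are combinations of $1$-terms. By Step 1 of Lemma A.2, they all have $m=1$ and at most $p$ pairs. So for $\mu\lesssim1$, their complexities are $\lesssim B_{p,p+1,p}$. The component $\Pi(g^pY)$ has norm $\asymp1$, by Step 3 of the same lemma. Finally, $\|F\|\lesssim1$ and $\|\mathbb E_yF\|\lesssim d^{-1/2}$. Thus $N\|\mathsf SF\|^2\asymp1$ when $N\le d$, and this component carries a constant fraction of the norm.

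For the unbiased rate in Example 5, note that $t=0$ when $\lambda=0$. Applying (10) with $\varphi=\phi^{(2D)}/\phi^{(2D)}(0)$ gives $\|f_\star\|_0^2\lesssim Nd^s$. Now use Lemma B.3 with $u=f_\star$ and $\zeta=\Lambda$.

## C Proofs for Section 4

Write $f_\star=\sqrt N\,\mathsf SF$ and $u=\sqrt N\,\mathsf SG$, so that $\|F\|=1$ and $\|u\|_\lambda^2=N\|G\|_\lambda^2$. With $Y_p$ as in (5), put $\bar F=\mathbb E[FY_p\mid h]$ and $\bar G=\mathbb E[GY_p\mid h]$. By (1), conditional Cauchy–Schwarz and Lemma A.1(b),
$$\|f_\star-u\|^2\ge\|F-G\|^2\gtrsim\mathbb E(\bar F-\bar G)^2. \tag{12}$$

### C.1 Proof of Theorem 3

Here $\mu$ is fixed, and $\|\cdot\|_\gamma$ is the $L^2$ norm for $\gamma=\mathsf N(0,\mu^2)$. For $0<\rho<1/2$, put
$$\theta=\frac1{4\mu^2},\qquad\theta_1=\theta+\frac1{2(1-\rho^2)},\qquad\theta_2=\frac\rho{2(1-\rho^2)},\qquad\xi=\sqrt{\theta_1^2-\theta_2^2},$$
$$q=\frac{\theta_2}{\theta_1+\xi},\qquad b=\frac{\xi-\theta}{\xi+\theta},\qquad\alpha_\rho=\frac{\log b}{\log q}.$$
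We have $\xi^2=\theta^2+(\theta+1/4)/(1-\rho^2)$, so $\xi-\theta>1/2>\theta_2$. It follows that $q<b<1$ and $0<\alpha_\rho<1$. The exponent $\alpha_\rho$ is continuous in $\rho$, and substitution shows that $\alpha_{1/4}=\alpha(\mu)$. We abbreviate this value to $\alpha$.

**Lemma C.1 (The one-dimensional problem).** *Fix $\rho$, an integer $J$, and $\eta>0$. The following hold for all small $\tau$ and all polynomials $P,Q$ of degree at most $J$.*

*(a) Some $\varphi$ of order at least $m$ satisfies $\|P-\varphi\|_\gamma^2+\tau[\varphi]_\rho^2\le\tau^{\alpha_\rho-\eta}\|P\|_\gamma^2$.*

*(b) Every $\varphi$ satisfies $\|P+Q\Phi-\varphi\|_\gamma^2+\tau[\varphi]_\rho^2\ge\tau^{\alpha_\rho+\eta}\|P\|_\gamma^2$.*

**Lemma C.2 (Penalized approximation).** *If $\nu$ lies between two fixed positive powers of $d$, then*
$$\mathcal J(\nu):=\inf_u\Big\{\|f_\star-u\|^2+\frac{\|u\|_\lambda^2}{\nu Nd^m}\Big\}=\nu^{-\alpha+o(1)} .$$

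*Proof of Theorem 3.* Let $\nu=n/(Nd^m)$. Lemma B.3 with $\zeta=\Lambda$ bounds the expected risk by $4\Lambda\mathcal J(\nu)+1/(nd)=\nu^{-\alpha+o(1)}$. Markov's inequality gives the upper bound.

For the lower bound, fix $\delta>0$ and $0<\eta<\delta(1-\alpha)$. Apply Lemma B.4 to a near-minimizer of $\mathcal J(\nu)$. With probability $1-o(1)$, we get $\sup_\zeta\|\hat f_\zeta\|_\lambda^2\le n\nu^{-\alpha+\eta}$. On this event, use $\hat f_\zeta$ as a competitor in $\mathcal J(\nu^{1+\delta})$. For all $\zeta$,
$$\|\hat f_\zeta-f_\star\|^2\ge\mathcal J(\nu^{1+\delta})-\nu^{-\alpha-\delta+\eta}=\nu^{-(1+\delta)\alpha+o(1)}.$$
Since $\delta$ is arbitrary, the theorem follows. $\square$

#### C.1.1 Proof of auxiliary lemmas

*Proof of Lemma C.1.*

**Step 1. Diagonalization.** For a suitable constant $c$, the functions
$$\psi_k(t)=c\,e^{-(\xi-\theta)t^2}\,\mathrm{He}_k(2\sqrt\xi\,t)/\sqrt{k!}$$
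form an orthonormal basis of $L^2(\gamma)$. They are the usual eigenfunctions of a Gaussian kernel [ZWRM98]. Indeed, Mehler's formula states that
$$\sum_k\frac{q^k}{k!}\mathrm{He}_k(v)\mathrm{He}_k(v')=\frac1{\sqrt{1-q^2}}\exp\frac{2qvv'-q^2(v^2+v'^2)}{2(1-q^2)}.$$
It shows that both $\sum_kq^k\psi_k(t)\psi_k(t')$ and $\sum_\ell\rho^\ell\phi^{(\ell)}(t)\phi^{(\ell)}(t')/\ell!$ are constant multiples of
$$\exp\Big(-\frac{t^2+t'^2-2\rho tt'}{2(1-\rho^2)}\Big).$$
The second sum is the reproducing kernel of $[\cdot]_\rho$. Writing $U_k=\langle U,\psi_k\rangle_\gamma$ for any $U$, we conclude that
$$[\varphi]_\rho^2=c'\sum_kq^{-k}\varphi_k^2. \tag{13}$$
Both multiplication by $t$ and differentiation map $\psi_k$ to a combination of $\psi_{k\pm1}$, with coefficients $O(\sqrt{k+1})$.

**Step 2. Upper bound on the coefficients.** Let $U=P+Q\Phi$, normalized so that $\|P\|_\gamma+\|Q\|_\gamma=1$. The Hermite generating function gives, for real $z$,
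$$\sum_k\frac{U_kz^k}{\sqrt{k!}}=c''e^{bz^2/2}\,\mathbb E\,U(\beta_1z+\beta_2Z),\qquad\beta_1=\frac{\sqrt\xi}{\xi+\theta},\quad\beta_2^2=\frac1{2(\xi+\theta)}. \tag{14}$$
For the functions $1$ and $\Phi$, the right side is $c''e^{bz^2/2}$ and $c''e^{bz^2/2}\Phi(\beta_3z)$ respectively, where $\beta_3^2=\beta_1^2/(1+\beta_2^2)$. A direct calculation gives
$$b-\beta_3^2=\frac{\xi-\theta-1/2}{\xi+\theta+1/2}>0 .$$
Since $\Phi(w)=\frac12+w\int_0^1\phi(vw)\,dv$, both entire functions are $\lesssim(1+|z|)e^{b|z|^2/2}$ on $\mathbb C$. Cauchy's estimate on the circle $|z|^2=k/b$ bounds the coefficients of $1$ and $\Phi$. Multiplying by powers of $t$, we obtain
$$|U_k|\lesssim(k+1)^Cb^{k/2}. \tag{15}$$

**Step 3. Part (a).** Assume $\|P\|_\gamma=1$ and let $k_0=\lceil\log\tau/\log q\rceil$. Take the $m$-fold antiderivative of $P$ based at $0$, truncate its expansion at $k_0$, and let $\varphi$ be the $m$-th derivative of the truncation. Being an $m$-th derivative, $\varphi$ has order at least $m$. By (15), the expansion may be differentiated term by term. Hence
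$$\|P-\varphi\|_\gamma^2\lesssim k_0^Cb^{k_0},\qquad[\varphi]_\rho^2\lesssim k_0^C(b/q)^{k_0},$$
where the second bound uses (13) and $b>q$. Since $q^{k_0}\asymp\tau$ and $b^{k_0}\asymp\tau^{\alpha_\rho}$, part (a) follows.

**Step 4. Part (b).** Normalize $U$ as in Step 2. For real $z$,
$$\mathbb E\,U(\beta_1z+\beta_2Z)=\tilde P(z)+1_{z>0}\,\tilde Q(z)+O(e^{-cz^2}),$$
where $\tilde P(z)=\mathbb EP(\beta_1z+\beta_2Z)$, and $\tilde Q$ is defined in the same way. The map $P\mapsto\tilde P$ is a fixed linear bijection. So one of $\tilde P$ and $\tilde P+\tilde Q$ has norm $\gtrsim1$.

Fix $\epsilon>0$ and define $z_0>0$ by $bz_0^2=(1+\epsilon)k_0$. A polynomial of degree at most $J$ and norm $\gtrsim1$ has supremum $\gtrsim z_0^{-J}$ on each of the intervals $\pm[z_0,z_0+1]$. Hence there is a real $z$ with $|z|\in[z_0,z_0+1]$ at which (14) has absolute value $\gtrsim z_0^{-J}e^{bz^2/2}$. Dividing by $e^{bz^2/2}$ gives
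$$\sum_j|U_j|\,b^{-j/2}\sqrt{\pi_j}\gtrsim z_0^{-J},\qquad\pi_j=e^{-bz^2}\frac{(bz^2)^j}{j!}.$$
The $\pi_j$ are Poisson probabilities with mean $(1+\epsilon)k_0+O(\sqrt{k_0})$. By (15), the indices outside $[k_0,(1+2\epsilon)k_0]$ contribute $O(e^{-c_\epsilon k_0})$. Therefore some $j$ in this interval has $U_j^2\ge k_0^{-C}b^j$.

For this $j$ we have $\tau q^{-j}\ge1$. By (13),
$$\|U-\varphi\|_\gamma^2+\tau[\varphi]_\rho^2\gtrsim(U_j-\varphi_j)^2+\varphi_j^2\ge U_j^2/2\gtrsim k_0^{-C}\tau^{(1+2\epsilon)\alpha_\rho}.$$
Taking $\epsilon$ small proves (b). $\square$

*Proof of Lemma C.2.*

**Step 1. Upper bound.** Fix $\rho<1/4$ and $\eta>0$. For $k\le p$, let $\varphi^{[k]}$ be given by Lemma C.1(a), with $P=t^k$ and $\tau=1/\nu$. Put $G=\sum_k\mu^{-k}\varphi^{[k]}(t)Y_k$. Lemma A.1(b), the upper bound on the density of $g$, and (10) give
$$\|F-G\|^2\lesssim\sum_k\|t^k-\varphi^{[k]}\|_\gamma^2,\qquad\|G\|_\lambda^2\lesssim d^m\sum_k[\varphi^{[k]}]_\rho^2 .$$
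Center $G$ by Lemma B.2 with $m'=m$, and take $u=\sqrt N\,\mathsf SG'$. Then $\mathcal J(\nu)\lesssim\nu^{-\alpha_\rho+\eta}$. Let $\rho\uparrow1/4$ and $\eta\downarrow0$.

**Step 2. Lower bound.** Fix $\rho\in(1/4,1/2)$ and $\eta\in(0,1)$. Let $R^2=\|G\|_\lambda^2/d^m$. We may assume $R^2\le\nu$, since otherwise the objective exceeds $1$. By Lemma A.2, $\bar F=P(t)$ for a polynomial $P$ of bounded degree with $\|P\|_\gamma\asymp1$.

By (9), we can fix $L$ so large that the contribution of $G_{>L}$ to $\bar G$ has $L^2$ norm at most $1/\nu$. The remaining part of $\bar G$ is
$$\sum_{i+j\le L}\sum_\ell a_\ell(t)\,\big\langle A_{\ell ij},\Xi_{ij}(t/\lambda)\big\rangle .$$
Apply Lemma A.1(a), noting that $\lambda\ge1$. The terms with $\ell\le1$ are polynomial multiples of $\Phi$ and $\phi$, with bounded degree and coefficients $O(R)$. For the terms with $\ell\ge2$, choose $\rho'\in(1/4,\rho)$ and use $\rho'^{-\ell}\ell!\lesssim1/w_{\ell ij}$. They sum to boundedly many functions of the form $t^k\tilde\varphi$, with $k$ bounded and $[\tilde\varphi]_{\rho'}\lesssim R$.

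So the remaining part equals $\varphi-Q\Phi$, where $Q$ has bounded degree and $[\varphi]_\rho+\|Q\|_\gamma\lesssim R$.

The function $P+Q\Phi-\varphi$ is bounded by $C\sqrt\nu\,(1+|t|)^C$. The region $|g|>d^{1/4}$ therefore contributes less than $\nu^{-2}$ to its squared $\gamma$-norm. On the complement, the density of $g$ is $\gtrsim\phi$. By (12) and Lemma C.1(b),
$$\|f_\star-u\|^2+\frac{R^2}\nu+\nu^{-2}\gtrsim\|P+Q\Phi-\varphi\|_\gamma^2+\frac{[\varphi]_\rho^2}\nu\gtrsim\nu^{-\alpha_\rho-\eta}.$$
Since $\alpha_\rho+\eta<2$, the term $\nu^{-2}$ is negligible. Let $\rho\downarrow1/4$ and $\eta\downarrow0$. $\square$

### C.2 Proof of Theorem 4

Let $\mathcal I=\{-2\le g\le-1\}$. The density of $g$ is bounded below on $\mathcal I$. By Lemma A.2 and the equivalence of norms on polynomials of bounded degree, $\mathbb E[\bar F^21_{\mathcal I}]\gtrsim1$.

**Part (a).** On $\mathcal I$ we have $t\le-\mu$, so (9) gives $\bar G^2\lesssim d^{-m}e^{-\mu^2/2}\|G\|_\lambda^2$. Together with (12), this proves the first claim. For $\zeta\ge1$, comparison with the zero function gives $\|\hat f_\zeta\|_\lambda^2\le\sum_jf_\star(X_j)^2$. By Markov's inequality, this is at most $2n$ with probability at least $1/2$. The second claim follows after decreasing $c$.

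**Part (b).** For $\mu\ge1$ we have $B_{r,s,p}\le Nd^m$. Apply Theorem 1(a) with accuracy $\varepsilon/8$, and then Lemma B.3 with $\zeta=\Lambda$. The expected risk is at most
$$\varepsilon/2+e^{C'_\varepsilon\mu^2}Nd^m\log(ndN)/n .$$
Under the stated condition on $n$, this is at most $\varepsilon$ when $C_\varepsilon$ is large.

**Part (c).** Write $f_M=\sqrt N\,\mathsf SG$. For a fixed pair in $\mathcal I$, each head is active with probability at most $\mathbb P(Z>\mu)\le e^{-\mu^2/2}$. If no head is active at the pair, then $G$ vanishes there for every $V$. By (1),
$$\mathbb E_W\inf_V\|f_\star-f_M\|^2\ge(1-Me^{-\mu^2/2})_+\,\mathbb E[F^21_{\mathcal I}].$$
Finally, $\mathbb E[F^21_{\mathcal I}]\gtrsim\mathbb E[\bar F^21_{\mathcal I}]\gtrsim1$ by conditional Cauchy–Schwarz. $\square$
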